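\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{exe}{Example}
\newtheorem{theo}{Theorem}
\newtheorem{req}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}

\title{Finite Time Stability of Nonlinear Fractional-Order Time Delay Systems: A Proof by Evaluation at One Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Ben Makhlouf's criterion for the robust Finite Time Stability (FTS) of Caputo systems of order $0<\beta<1$ with a bounded continuous delay, a bounded continuous disturbance and a Lipschitz nonlinearity vanishing at the origin. The constants are unchanged. The proof evaluates the integral equation at one point and uses neither a fixed point theorem nor a Gronwall inequality. It remains valid for continuous nonlinearities that satisfy only the corresponding linear growth bound. Two examples are included.
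\end{abstract}

\section{Introduction}\noindent
A Fractional-Order System (FOS) is governed by derivatives of non-integer order, so its evolution depends on its whole past. Such systems model memory effects in viscoelasticity, electrochemistry and control \cite{pod}. For Fractional-Order Time Delay Systems (FOTDSs), the FTS problem asks whether small initial data and disturbances keep the state below a prescribed level up to a prescribed time.

Two groups of works on this problem concern us here. The first uses Gronwall inequalities, notably that of Ye, Gao and Ding \cite{YGD}, which is proved by iterating a singular kernel. It includes the papers of Lazarevi\'c and Spasi\'c \cite{LS}, Phat and Thanh \cite{Phat}, Du and Jia \cite{DJ}, and Zitane and Torres \cite{ZT}. A typical proof passes to the running supremum of the state, checks that its fractional integral is monotone, and then invokes the inequality.

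The second group uses fixed point theory. Cong and Tuan \cite{CT} bounded solutions of delay equations by a contraction in a norm with a Mittag-Leffler weight. Ben Makhlouf \cite[Theorem 3]{BM} used such a weight to obtain the explicit FTS criterion studied here. His proof, the only one of this criterion that we know, sets up a complete generalized metric space and an integral operator on it. It then estimates the contraction constant, estimates the displacement of a first iterate, and applies the theorem of Diaz and Margolis \cite{DM}.

We prove the same criterion (Theorem \ref{main}) with one scalar inequality. We divide the excess of $\|x(t)\|$ over its initial bound by the weight, and evaluate the equation where this quotient is largest. The only property of the weight that needs a calculation follows by integrating its series term by term. Since two trajectories are never compared, a linear growth bound can replace the Lipschitz condition. As a complement, Theorem \ref{sharp} obtains in the same way the best delay-independent bound in terms of the same constants, when $a_0+a_1>0$ in the notation below.

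The weight is the one used in \cite{BM}. Weighted norms of this kind go back to Bielecki \cite{Bie}; for fractional equations see Tisdell \cite{Tis} and \cite{CT}. Maximizing the quotient by a positive comparison function is a classical device in maximum principles \cite{PW}, and comparison with Mittag-Leffler functions is also used for fractional Halanay inequalities \cite{TT}. Our contribution is to observe that this device alone gives the full criterion of \cite{BM}.

\section{Basic results}\noindent
Fix $0<\beta<1$ and $0\leq t_0<T$. Vectors carry the Euclidean norm, matrices the induced norm, and initial functions the supremum norm.

\begin{defi}\cite{pod}
The fractional integral of order $\sigma>0$ and the Caputo derivative of order $\beta$ are
$$I^\sigma u(t)=\frac{1}{\Gamma(\sigma)}\int_{t_0}^t(t-s)^{\sigma-1}u(s)\,ds,\qquad
{}^CD_{t_0}^\beta u=\frac{d}{dt}I^{1-\beta}\big(u-u(t_0)\big).$$
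\end{defi}

\begin{defi}\cite{pod}
The Mittag-Leffler function is $E_\beta(z)=\sum_{k\geq0}z^k/\Gamma(k\beta+1)$.
\end{defi}

For $\theta>0$, set $h_\theta(t)=E_\beta\big(\theta(t-t_0)^\beta\big)$ for $t\geq t_0$ and $h_\theta(t)=1$ for $t\leq t_0$. This function is continuous, positive and nondecreasing. For $t\geq t_0$ it equals $\sum_{k\geq0}\theta^k\varphi_k(t)$, where
$$\varphi_k(t)=\frac{(t-t_0)^{k\beta}}{\Gamma(k\beta+1)},\qquad \varphi_0=1.$$
The following identities are standard.

\begin{lemma}\label{lem}
On $[t_0,T]$ we have $I^\beta\varphi_k=\varphi_{k+1}$ and $\theta I^\beta h_\theta=h_\theta-1$.
\end{lemma}
\begin{proof}
After the substitution $s=t_0+r(t-t_0)$, the first identity is Euler's beta integral. Multiply it by $\theta^{k+1}$ and sum over $k\geq0$ to get the second. The sum commutes with the integral because all terms are nonnegative.
\end{proof}

As in \cite{BM}, we consider the FOS
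\begin{equation}\label{sys}
{}^CD_{t_0}^{\beta}x(t)=A_0x(t)+A_1x(t-g(t))+A_2d(t)+f\big(t,x(t),x(t-g(t)),d(t)\big)
\end{equation}
for $t\geq t_0$, with $x=\nu$ on $[t_0-\bar g,t_0]$. Here $A_0,A_1\in\mathbb{R}^{n\times n}$ and $A_2\in\mathbb{R}^{n\times p}$. The functions $\nu,g,d,f$ are continuous, and $0\leq g(t)\leq\bar g$. We assume that $f(s,0,0,0)=0$ and that, for a continuous function $\kappa\geq0$,
\begin{equation}\label{H1}
\|f(s,u_1,u_2,u_3)-f(s,w_1,w_2,w_3)\|\leq\kappa(s)\sum_{i=1}^3\|u_i-w_i\|
\end{equation}
for all arguments. The disturbance satisfies, for a given $\rho>0$,
\begin{equation}\label{H2}
\|d(t)\|\leq\rho.
\end{equation}

Write $F_x(t)$ for the right side of \eqref{sys}. As usual, we work with the integral form: a solution is a function $x\in C([t_0-\bar g,T],\mathbb{R}^n)$ that extends $\nu$ and satisfies
\begin{equation}\label{int}
x(t)=\nu(t_0)+I^\beta F_x(t),\qquad t\in[t_0,T].
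\end{equation}
Indeed, $F_x$ is continuous, so \eqref{sys} says that $I^{1-\beta}(x-\nu(t_0))=I^1F_x$. By the rule $I^\sigma I^\tau=I^{\sigma+\tau}$ \cite{pod}, applying $I^\beta$ and differentiating gives \eqref{int}. Applying $I^{1-\beta}$ to \eqref{int} gives the converse.

\begin{defi}\cite{BM,Phat}
Let $0\leq\varepsilon_1<\varepsilon_2$. The FOS \eqref{sys} is robustly FTS with respect to $\{\varepsilon_1,\varepsilon_2,\rho,T\}$ if, whenever $\|\nu\|\leq\varepsilon_1$ and \eqref{H2} holds, every solution satisfies $\|x(t)\|\leq\varepsilon_2$ on $[t_0,T]$.
\end{defi}

\section{Stability analysis}\noindent
Set
$$a_i=\max_{s\in[t_0,T]}\big(\|A_i\|+\kappa(s)\big)\quad(i=0,1,2),\qquad a=a_0+a_1,\qquad b=a\varepsilon_1+a_2\rho.$$
Taking $w_1,w_2,w_3$ to be zero in \eqref{H1} and using \eqref{H2}, we get
\begin{equation}\label{growth}
\|F_x(s)\|\leq a\max\big\{\|x(s)\|,\|x(s-g(s))\|\big\}+a_2\rho,\qquad s\in[t_0,T].
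\end{equation}

\begin{theo}[{\cite[Theorem 3]{BM}}]\label{main}
Under the assumptions of Section 2, the FOS \eqref{sys} is robustly FTS with respect to $\{\varepsilon_1,\varepsilon_2,\rho,T\}$ provided that, for some $\eta>0$,
\begin{equation}\label{crit}
C(\varepsilon_1,\rho):=\varepsilon_1+(r_1\varepsilon_1+r_2\rho)\,E_\beta\big((a+\eta)(T-t_0)^\beta\big)\leq\varepsilon_2,
\end{equation}
where
$$r_1=\frac{M(a+\eta)a}{\eta\,\Gamma(\beta+1)},\quad r_2=\frac{M(a+\eta)a_2}{\eta\,\Gamma(\beta+1)},\quad
M=\sup_{s\in[t_0,T]}\frac{(s-t_0)^\beta}{E_\beta\big((a+\eta)(s-t_0)^\beta\big)}.$$
\end{theo}

\begin{proof}
Let $x$ be a solution with $\|\nu\|\leq\varepsilon_1$, and put $h=h_{a+\eta}$. By continuity,
$$q=\max_{t\in[t_0-\bar g,T]}\frac{\|x(t)\|-\varepsilon_1}{h(t)}$$
is attained at some $t_*$. If $q\leq0$, then $\|x(t)\|\leq\varepsilon_1\leq C(\varepsilon_1,\rho)$ throughout, and we are done. So let $q>0$, which forces $t_*>t_0$.

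As $h$ is nondecreasing, both $\|x(s)\|$ and $\|x(s-g(s))\|$ are at most $\varepsilon_1+qh(s)$ for $s\in[t_0,T]$. Thus $\|F_x(s)\|\leq b+aqh(s)$ by \eqref{growth}. Now \eqref{int}, Lemma \ref{lem} and the definition of $M$ give
\begin{align*}
qh(t_*)=\|x(t_*)\|-\varepsilon_1
&\leq\frac{b\,(t_*-t_0)^\beta}{\Gamma(\beta+1)}+\frac{aq}{a+\eta}\big(h(t_*)-1\big)\\
&\leq\Big(\frac{bM}{\Gamma(\beta+1)}+\frac{aq}{a+\eta}\Big)h(t_*).
\end{align*}
Cancelling $h(t_*)$ and solving for $q$, we find
$$q\leq\frac{(a+\eta)bM}{\eta\,\Gamma(\beta+1)}=r_1\varepsilon_1+r_2\rho.$$
Hence $\|x(t)\|\leq\varepsilon_1+qh(T)\leq C(\varepsilon_1,\rho)\leq\varepsilon_2$ on $[t_0,T]$.
\end{proof}

The proof of the main result is complete. What follows are complements, on which it does not depend.

\begin{req}\label{weak}
Condition \eqref{H1} entered only through \eqref{growth}. Theorem \ref{main} therefore holds for every continuous $f$ with
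\begin{equation}\label{lin}
\|f(s,u_1,u_2,u_3)\|\leq\kappa(s)\big(\|u_1\|+\|u_2\|+\|u_3\|\big).
\end{equation}
The proof also applies without change when $\beta=1$.
\end{req}

\begin{req}\label{relax}
Keeping one term of the series gives $h_{a+\eta}\geq(a+\eta)\varphi_1$, so $M\leq\Gamma(\beta+1)/(a+\eta)$ and
$$C(\varepsilon_1,\rho)\leq D(\varepsilon_1,\rho):=\varepsilon_1+\frac{b}{\eta}E_\beta\big((a+\eta)(T-t_0)^\beta\big).$$
This recovers the sufficient condition $D(\varepsilon_1,\rho)\leq\varepsilon_2$ of \cite{BM} without the generalized Taylor formula used there.
\end{req}

\begin{req}
The argument of \cite{BM} also shows that a unique solution exists under \eqref{H1}. This is not part of the criterion, but we recall the classical Picard argument for completeness. Let every $y_k$ equal $\nu$ on $[t_0-\bar g,t_0]$, and on $[t_0,T]$ put $y_0=\nu(t_0)$ and $y_{k+1}=\nu(t_0)+I^\beta F_{y_k}$. Since $\varphi_k$ is nonnegative and nondecreasing, \eqref{H1} and Lemma \ref{lem} give by induction
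$$\|y_{k+1}(t)-y_k(t)\|\leq a^k\varphi_k(t)\,\|y_1-y_0\|_\infty,\qquad t\in[t_0,T].$$
As $\sum_k a^k\varphi_k(T)<\infty$, the $y_k$ converge uniformly, and their limit solves \eqref{int}. For two solutions $x$ and $y$, the same induction gives $\|x(t)-y(t)\|\leq a^k\varphi_k(t)\|x-y\|_\infty$, which tends to $0$ as $k\to\infty$.
\end{req}

The proof of Theorem \ref{main} discarded the term $-1$ in Lemma \ref{lem}. Using this term removes the need for $\eta$. The resulting bound can also be derived from the Gronwall inequality of \cite{YGD}, and we do not claim it as new.

\begin{theo}\label{sharp}
Assume the setting of Section 2, with \eqref{lin} allowed in place of \eqref{H1}, and let $a>0$. The FOS \eqref{sys} is robustly FTS with respect to $\{\varepsilon_1,\varepsilon_2,\rho,T\}$ if
$$S(\varepsilon_1,\rho):=\varepsilon_1+\frac ba\Big(E_\beta\big(a(T-t_0)^\beta\big)-1\Big)\leq\varepsilon_2.$$
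For the scalar system with $A_i=a_i$, $f=0$, $\kappa=0$ and $g=0$, this condition is also necessary.
\end{theo}

\begin{proof}
Let $x$ be a solution with $\|\nu\|\leq\varepsilon_1$, and put $h=h_a$. Let $q\geq0$ be the maximum of $(a\|x(t)\|+a_2\rho)/h(t)$ on $[t_0-\bar g,T]$, attained at $t_*$. If $t_*\leq t_0$, then $q\leq b$. Otherwise, since \eqref{growth} and the monotonicity of $h$ give $\|F_x(s)\|\leq qh(s)$, we obtain from \eqref{int} and Lemma \ref{lem}
$$qh(t_*)=a\|x(t_*)\|+a_2\rho\leq b+q\big(h(t_*)-1\big),$$
and again $q\leq b$. Therefore $\|x(t)\|\leq(bh(T)-a_2\rho)/a=S(\varepsilon_1,\rho)$ on $[t_0,T]$.

For the scalar system, take $\nu=\varepsilon_1$ and $d=\rho$. The function $x=\varepsilon_1+\frac ba(h-1)$ has $F_x=bh$, so it solves \eqref{int} by Lemma \ref{lem}. It satisfies $x(T)=S(\varepsilon_1,\rho)$.
\end{proof}

\begin{req}
The proof of Theorem \ref{main} bounds this last solution by $C(\varepsilon_1,\rho)$. Hence, when $a>0$, we have $S\leq C\leq D$ for every $\eta>0$.
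\end{req}

\section{Illustrative examples}\noindent
The first example compares the bounds numerically. The second lies outside the reach of the contraction argument.

\begin{exe}
We take the second example of \cite{BM}. There $\beta=0.6$, $t_0=0$, $g(s)=0.4\cos^2(s)\sin^2(s)$,
$$A_0=\begin{pmatrix}0&-1\\2&0\end{pmatrix},\quad A_1=\begin{pmatrix}0.5&0\\0&1\end{pmatrix},\quad A_2=\begin{pmatrix}0&0.4\\-1&0\end{pmatrix},$$
and the nonlinear term is $\big(\sin(0.01x_2(s-g(s))),\ \sin(0.01x_1(s))\big)^T$. With $\kappa=0.01$ we have $a=3.02$ and $a_2=1.01$.

For $\varepsilon_1=\rho=0.1$ and $T=0.49$, the level $\varepsilon_2=100$ is obtained in \cite{BM} from the bound $D$ with $\eta=1$. Here $b=0.403$, and summing the series numerically gives $E_{0.6}(3.02\cdot0.49^{0.6})\approx36.5$. Thus $S\approx4.84$, and Theorem \ref{sharp} allows $\varepsilon_2=5$.
\end{exe}

\begin{exe}
Let $n=p=1$, $\beta=1/2$, $t_0=0$ and $A_0=A_1=A_2=0$, and consider
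$${}^CD_0^{1/2}x(t)=\sqrt{\max\{x(t)-1,0\}}.$$
For $\nu=1$, both $x(t)=1$ and $x(t)=1+\pi t/4$ are solutions. The integral operator thus has two fixed points and is not a contraction in any weighted supremum norm.

Since $u-1\leq u^2/4$, condition \eqref{lin} holds with $\kappa=1/2$, so $a=1$ and $a_2=1/2$. For $\varepsilon_1=1$, $\rho=0.1$, $T=1/4$ and $\eta=1$, we have
$$D=1+1.05\,E_{1/2}(1)<7,$$
because $E_{1/2}(1)=e\,(1+\operatorname{erf}1)<2e$. By Remarks \ref{weak} and \ref{relax}, the system is robustly FTS with respect to $\{1,7,0.1,1/4\}$.
\end{exe}

\section{Conclusion}\noindent
The robust FTS criterion of \cite{BM}, with its original constants, follows from the integral equation evaluated at a maximum point of a weighted quotient. The argument needs no metric space, contraction estimate, fixed point theorem or Gronwall inequality, and it uses the nonlinearity only through its continuity and the growth bound \eqref{lin}.

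\end{document}
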